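\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib,geometry}
\usepackage[colorlinks=true, linkcolor=black, citecolor=black, urlcolor=black]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\operatorname{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\N}{\mathbb N_0}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Minimax theory for the knots of a $k$-monotone discrete distribution when $k$ is large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability mass function that is $k$-monotone on the non-negative integers is a mixture of discrete splines. The mixing weights are its rescaled $k$-th differences, and the points carrying them are its knots. We study how accurately these weights can be recovered from $n$ observations when $k$ is large. From an explicit diagonalisation of the mixture operator we obtain, for all $n$, $k$ and $m$, a formula for the minimax risk of any linear functional of the weights at $0,\dots,m$. The formula is exact up to a factor of order $\sqrt k(k+m)$, and the shape-constrained least squares estimator attains it without tuning. As $k,m\to\infty$, recovery has a sharp threshold, on the logarithmic scale, at the sample size
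$$N_k(m)=\prod_{r=1}^k\frac{4m(m+k)+r(r-1)}{r^2}.$$
Above it, the weights at $0,\dots,m$ are recovered in $\ell_1$. Below it, in the worst case, weight on the even sites near $m$ cannot be told from weight on the odd sites. If $m=o(k)$, then $\log N_k(m)\sim2\pi\sqrt{km}$, whereas the corresponding value for the empirical differences is $k\log4$. Below the threshold, when $k/\log m\to\infty$ and an explicit bandwidth converges to a limit in $(0,\pi)$, we find the exact limit of the minimax risk of local functionals. This yields a sharp separation condition for the recovery of sparse knots.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background}
Shape constraints make it possible to model counts without choosing a parametric family. The constraint of $k$-monotonicity prescribes the sign of the $k$-th differences of a probability mass function (p.m.f.). It reduces to monotonicity for $k=1$ and to convexity for $k=2$, and it approaches complete monotonicity as $k$ grows. Its main use has been in modelling species abundances; see \cite{DHKR15}, \cite{CW16} and \cite{GH18}.

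Much of the inference under this constraint depends on the knots, that is, on the points where the $k$-th difference does not vanish. They enter the limit laws of constrained estimators \citep{JW09,BDK17} and the critical values of tests. \cite{BD24} select them by thresholding the empirical $k$-th differences. They prove that the selection is consistent when $k$ and a finitely supported p.m.f.\ are fixed, and they use the resulting tests to choose $k$. On real data this gives $k=90$ from $30792$ counts and $k=64$ from $174$ counts.

A theory with fixed $k$ says little about such values, since the variance of an empirical $k$-th difference can grow like $4^k$. This raises two questions. Which knots can a sample of size $n$ reveal? Is the factor $4^k$ a feature of the problem, or only of the empirical differences? To our knowledge neither has been answered. \cite{BK20} let $k$ grow logarithmically with $n$ in order to estimate species richness. For densities and fixed $k$, \cite{BW10} give the lower bound $n^{-1/(2k+1)}$ for the mixing distribution at a point. The general results of \cite{DL91} and \cite{PW19} reduce the minimax risk of a linear functional to a modulus of continuity, which must then be evaluated model by model. For binomial thinning, this was done for the weight at zero by \cite{PSW17}.

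\subsection{Contributions}
Write $w(m)$ for the mixing weight at $m$, which is a known multiple of the $k$-th difference there. Our results are the following.
\begin{enumerate}
\item For all $n$, $k$ and $m$, we express the minimax risk of every linear functional of $w(0),\dots,w(m)$ as an explicit one-dimensional integral, up to a factor of order $\sqrt k(k+m)$. The least squares estimator attains this risk for all functionals at once. It also gives a knot selection rule with finite-sample error control.

\item We show that knot recovery has an all-or-nothing threshold at $N_k(m)$. The threshold is sharp for $\log n$ whenever $k$ and $m$ tend to infinity, at any relative speed.

\item When $k,m\to\infty$ and $m/k$ has a finite limit, we show that the empirical differences need exponentially (in $k$) more observations than least squares. We also give a sample size beyond which they are optimal up to a polynomial factor.

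\item Below the threshold, assuming that $m\to\infty$, that $k/\log m\to\infty$ and that an explicit bandwidth tends to some $\omega\in(0,\pi)$, we compute the exact limit of the minimax risk of local functionals. In the minimax sense, the sample reveals the Fourier transform of the weights near $m$ on $[-\omega,\omega]$ and nothing more. If all but a vanishing part of the weight sits on points at least $s$ apart, then $w(m)$ is recovered when $\omega>2\pi/s$, and in general it is not when $\omega<2\pi/s$.
\end{enumerate}

We impose $k$-monotonicity on all of $\N$, as in \cite{LL13}, \cite{Gig17} and \cite{GH18}. The definition of \cite{BD24} imposes it only within a finite support, and is weaker for finitely supported p.m.f.s. Our lower bounds hold for finitely supported p.m.f.s with no prior bound on the support, and hence under both definitions. Our upper bounds need the constraint on all of $\N$.

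The proofs rest on two facts. The first is that the mixture operator has an explicit singular value decomposition for every $k$, which settles the problem in $\ell_2$. The second is that multiplication by a geometric sequence preserves $k$-monotonicity, which turns extremal sequences in $\ell_2$ into probability distributions.

\subsection{Organisation of the paper}
Section \ref{sec:spec} describes the model and diagonalises the mixture operator. Section \ref{sec:minimax} contains the minimax risk, the selection rule, the threshold and the comparison with the empirical differences. Section \ref{sec:below} treats sample sizes below the threshold. All proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\section{Spectral analysis of \texorpdfstring{$k$}{k}-monotone mixtures}
\label{sec:spec}
Sequences are real and indexed by $\N$ unless stated otherwise. We write $e_m$ for the unit vector at $m$, $\langle\cdot,\cdot\rangle$ for the inner product of $\ell_2$, and $\nabla f(j)=f(j)-f(j+1)$.

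\begin{definition}
Let $k\ge1$. A p.m.f.\ $p$ on $\N$ is $k$-monotone if $\nabla^kp(j)\ge0$ for every $j\in\N$. The set of these p.m.f.s is denoted by $\mathcal P_k$. A point $m$ is a knot of $p$ if $\nabla^kp(m)>0$.
\end{definition}

Define the spline p.m.f.s $Q_m$ and the mixture operator $C_k$ by
$$
Q_m(j)=\binom{m-j+k-1}{k-1}\binom{m+k}{k}^{-1}\mathbf 1_{\{j\le m\}},\qquad C_kx=\sum_{m\ge0}x(m)Q_m .
$$
Since $Q_m(j)\le Q_m(0)=k/(m+k)$, the series converges pointwise for every $x\in\ell_2$. Taking differences term by term gives
\begin{align}
\label{eq:inverse}
x(m)=\binom{m+k}{k}\nabla^k(C_kx)(m).
\end{align}
A p.m.f.\ $p$ belongs to $\mathcal P_k$ if and only if $p=C_kw$ for a probability vector $w$ \citep{LL13,GH18}. We call the entries of $w$ the weights of $p$. The knots form the support of $w$.

\begin{example}
\label{ex:plots}
Spread $m$ individuals over $k+1$ plots, all occupation vectors being equally likely. The count in the first plot then has law $Q_m$; see \cite{CCLL15}. Estimating $w$ therefore amounts to estimating the distribution of total abundance from a single plot. In particular, if $Y_0,\dots,Y_k$ are independent geometric variables with a common parameter, then $Q_m$ is the law of $Y_0$ given $Y_0+\dots+Y_k=m$.
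\end{example}

For $k\ge0$ put $a_m=(m+1)(m+k+1)$, so that $a_{-1}=0$, and define
\begin{align*}
(H_kx)(m)&=a_m\{x(m)-x(m+1)\}+a_{m-1}\{x(m)-x(m-1)\},\\
\Lambda_k(\lambda)&=\prod_{r=1}^k\frac{\lambda+r(r-1)}{r^2},\qquad
P^k_m(\lambda)=\sum_{r=0}^m(-1)^r\binom mr\binom{r+k}{k}^{-1}\Lambda_r(\lambda).
\end{align*}
For $k\ge1$, the function $\Lambda_k$ is an increasing bijection of $[0,\infty)$. Let $\rho_0$ be the law of $\lambda=1/4+\tau^2$, where $\tau$ has density $2\pi\tau\sinh(\pi\tau)/\cosh^2(\pi\tau)$ on $(0,\infty)$, and let $d\rho_k=\Lambda_k\,d\rho_0$. For finitely supported $x$, set $U_kx=\sum_mx(m)P_m^k$.

\begin{theorem}
\label{thm:svd}
For every $k\ge0$, the map $U_k$ extends to a unitary map from $\ell_2$ onto $L_2(\rho_k)$, and $U_kH_kx=\lambda U_kx$ for finitely supported $x$. For $k\ge1$, the operator $C_k$ is bounded on $\ell_2$, it satisfies $U_0C_k=U_k$, and
\begin{align}
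\label{eq:svd}
\|C_kx\|_2^2=\int\frac{(U_kx)^2}{\Lambda_k}\,d\rho_k,\qquad x\in\ell_2 .
\end{align}
\end{theorem}

From now on $H_k$ denotes the self-adjoint operator that $U_k$ carries to multiplication by $\lambda$. Then \eqref{eq:svd} reads $C_k^*C_k=\Lambda_k(H_k)^{-1}$.

The ingredients of Theorem \ref{thm:svd} are classical. The matrix $C_k$ is the transpose of the Ces\`aro matrix of order $k$, and the $P_m^k$ are continuous dual Hahn polynomials. These polynomials diagonalise Hilbert-type matrices \citep{Ros58,KS16} and the Hilbert $L$-matrix \citep{Sta22}, which corresponds to $k=1$ here. Factorisations of the Hilbert matrix through Ces\`aro matrices appear in \cite{Roo20}. We are not aware of an earlier statistical use of this structure for $k$-monotone distributions.

\section{Minimax theory for the knots}
\label{sec:minimax}
\subsection{Estimator and minimax risk}
Let $X_1,\dots,X_n$ be independent with p.m.f.\ $p=C_kw\in\mathcal P_k$, and let $\widehat p_n$ be their empirical p.m.f. We use the following version of the least squares estimator of \cite{Gig17}:
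$$
\widehat w_n=\underset{x\in\mathcal W}{\arg\min}\ \|\widehat p_n-C_kx\|_2,\qquad \mathcal W=\{x:\ x\ge0,\ \|x\|_1\le1\}.
$$
The set $\mathcal W$ is convex and weakly compact in $\ell_2$, so $C_k\mathcal W$ is closed and convex. Since $C_k$ is injective by \eqref{eq:inverse}, the minimiser exists and is unique. For $g\in\ell_2$, define
$$
\mathcal R_n(g)=\inf_T\sup_{p\in\mathcal P_k}\big\{\E(T-\langle g,w\rangle)^2\big\}^{1/2},\qquad
\sigma_n(g)^2=\int(U_kg)^2\frac{\Lambda_k}{n+\Lambda_k}\,d\rho_k ,
$$
where the infimum is over all estimators. For $\alpha\in(0,1)$, put $c_\alpha=\{2+(1+\sqrt{\log(1/\alpha)})^2\}^{1/2}$.

\begin{theorem}
\label{thm:risk}
Let $n,k\ge1$.
\begin{enumerate}
\item For every $p\in\mathcal P_k$ and $g\in\ell_2$, we have $\E\langle g,\widehat w_n-w\rangle^2\le3\sigma_n(g)^2$. Moreover, with probability at least $1-\alpha$,
$$|\langle g,\widehat w_n-w\rangle|\le c_\alpha\sigma_n(g)\quad\text{for all }g\in\ell_2 .$$
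\item If $g$ vanishes outside $\{0,\dots,m\}$, then
$$\frac{\sigma_n(g)}{36\sqrt k\,(k+m)}\le\mathcal R_n(g)\le\sqrt3\,\sigma_n(g).$$
\end{enumerate}
\end{theorem}

The ratio of the two bounds does not depend on $n$ and is polynomial in $k$ and $m$, while the risk varies on an exponential scale in $k$. The form of $\sigma_n$ is familiar from linear estimation over ellipsoids \citep{Don94}. Point 2 shows that little more can be gained in the worst case from the multinomial noise, or from knowing that $w$ lies in a simplex and not merely in a ball of $\ell_2$.

\subsection{Data-driven selection of knots}
Theorem \ref{thm:risk} suggests the selection rule
$$\widehat J_n=\{m\in\N:\ \widehat w_n(m)>c_\alpha\sigma_n(e_m)\}.$$

\begin{corollary}
\label{cor:select}
Let $n,k\ge1$.
\begin{enumerate}
\item For every $p\in\mathcal P_k$, with probability at least $1-\alpha$, the set $\widehat J_n$ contains only knots, and it contains every $m$ with $w(m)>2c_\alpha\sigma_n(e_m)$.
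\item For every $m$, consider testing $w(m)=0$ against $w(m)\ge\sigma_n(e_m)/\{12\sqrt k(k+m)\}$ within $\mathcal P_k$. The two worst-case error probabilities of any test add up to at least $2/3$.
\end{enumerate}
\end{corollary}

\subsection{The threshold for recovery}
In asymptotic statements, $n$, $k$ and $m$ vary along a common sequence. Put
$$\lambda_m=4m(m+k),\qquad N_k(m)=\Lambda_k(\lambda_m).$$
For probability vectors $w$ and $w'$, let $\TV_n(w,w')$ be the total variation distance between the laws of samples of size $n$ from $C_kw$ and $C_kw'$.

\begin{theorem}
\label{thm:threshold}
Let $m\to\infty$, with $k\ge1$ arbitrary.
\begin{enumerate}
\item If $n\ge m^3\Lambda_k(c\lambda_m)$ for some fixed $c>1$, then
$$\sup_{p\in\mathcal P_k}\E\sum_{i=0}^m|\widehat w_n(i)-w(i)|\to0 .$$
\item If $n\le m^{-4}\Lambda_k(c\lambda_m)$ for some fixed $c\in(0,1)$, then there are probability vectors $w,w'$ with $\TV_n(w,w')\to0$ such that
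$$w(m+2\Z)\to1,\qquad w'(m+1+2\Z)\to1 .$$
Both vectors are tight after centring at $m$. Moreover, $\liminf w(m)>0$, while $w'(m)=0$ eventually. In particular, $\liminf\mathcal R_n(e_m)>0$.
\end{enumerate}
If also $k\to\infty$, then the conclusion of point 1 holds when $\liminf\log n/\log N_k(m)>1$, and that of point 2 holds when $\limsup\log n/\log N_k(m)<1$.
\end{theorem}

Lemma \ref{lem:Lambda} below gives the threshold in closed form:
\begin{align}
\label{eq:logN}
\log N_k(m)=2k\log\Big(1+\frac{2m}k\Big)+4\sqrt{m(m+k)}\,\arcsin\frac{k}{2m+k}+O(\log(k+m)).
\end{align}
As $k,m\to\infty$, this is equivalent to $2k\log(m/k)$ if $k=o(m)$, and to $2\pi\sqrt{km}$ if $m=o(k)$. In the second regime, the weights can thus be recovered up to position $(\log n)^2/(4\pi^2k)$, to first order, and no further.

\begin{remark}
Theorem \ref{thm:threshold} is asymptotic, so numerical values are only indicative. Still, $N_6(5)$ is already about $3\times10^8$, some ten thousand times the largest sample analysed by \cite{BD24}.
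\end{remark}

\subsection{Comparison with \texorpdfstring{\cite{BD24}}{Balabdaoui and Di Noia (2024)}}
The rule of \cite{BD24} studentises the empirical difference $\nabla^k\widehat p_n(m)$. On the scale of the weights, this difference is $\widetilde w_n(m)=\binom{m+k}k\nabla^k\widehat p_n(m)$. Put
$$V_k(m)=\binom{m+k}{k}^2\binom{2k}{k}.$$

\begin{proposition}
\label{prop:emp}
\begin{enumerate}
\item For all $n,k\ge1$ and $m\ge0$,
$$\frac{V_k(m)}{e(k+m+1)}-1\le n\sup_{p\in\mathcal P_k}\E\{\widetilde w_n(m)-w(m)\}^2\le V_k(m).$$
\item If $k,m\to\infty$ and $m/k\to x\in[0,\infty)$, then $k^{-1}\log\{V_k(m)/N_k(m)\}$ has a limit, which is at least $1/\{3(1+2x)^2\}$. For $x=0$ the limit is $\log4$.
\item If $n\ge\Lambda_k((2m+k+3)^2)$, then $\sigma_n(e_m)^2\ge V_k(m)/\{2(2m+k+3)n\}$. In this case the worst-case root mean squared error of $\widetilde w_n(m)$ is $O((k+m)^2)\,\mathcal R_n(e_m)$.
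\end{enumerate}
\end{proposition}

For fixed $k$ and $m$, every large enough sample falls under point 3. This is the setting of \cite{BD24}, and there the shape constraint does not improve the rate. The picture changes when $k$ and $m$ grow as in point 2. On the logarithmic scale, for $n$ between $N_k(m)$ and $V_k(m)$, least squares recovers the weights while the worst-case error of the empirical difference diverges.

\section{Resolution below the threshold}
\label{sec:below}
\subsection{The limit of the minimax risk}
Below the threshold a single weight cannot be recovered uniformly, but some local averages can. In this section we assume that
\begin{align}
\label{eq:regime}
m\to\infty,\qquad\frac{k}{\log m}\to\infty,\qquad\frac{\Lambda_k^{-1}(n)}{4m(m+k)}\to\sin^2\frac\omega2\quad\text{for some }\omega\in(0,\pi).
\end{align}
The threshold of Theorem \ref{thm:threshold} corresponds to $\omega=\pi$.

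For a sequence $x$ on $\Z$, let $x^{(m)}(i)=x(i-m)$, $i\in\N$, be its translate to $m$, and let $\mathcal Fx(\xi)=\sum_jx(j)e^{\ii j\xi}$, $\xi\in[-\pi,\pi]$, be its Fourier transform. Let $\mathcal B_\omega$ be the set of real $b\in\ell_2(\Z)$ such that $\mathcal Fb$ vanishes outside $[-\omega,\omega]$.

\begin{theorem}
\label{thm:limit}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item For every $b\in\mathcal B_\omega$, we have $\sigma_n(b^{(m)})\to0$. Hence $\langle b^{(m)},\widehat w_n\rangle$ is consistent for $\langle b^{(m)},w\rangle$, uniformly over $\mathcal P_k$.
\item For every finitely supported $g$ on $\Z$,
$$\mathcal R_n(g^{(m)})\to d_\omega(g):=\inf_{b\in\mathcal B_\omega}\|g-b\|_\infty .$$
\end{enumerate}
For a single weight, the limit satisfies $(\pi-\omega)/(2\pi)\le d_\omega(e_0)\le(\pi-\omega)/\pi$.
\end{theorem}

\subsection{Separated knots}
Sparse or non-negative signals can be determined by their low frequencies \citep{Don92,MC16}. Theorem \ref{thm:limit} allows us to transfer this idea to knots. For an integer $s\ge2$ and $\eta\ge0$, let $\mathcal P_k(s,\eta)$ be the set of $p\in\mathcal P_k$ whose weights give mass at least $1-\eta$ to some set of points that are at least $s$ apart.

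\begin{corollary}
\label{cor:sep}
Assume \eqref{eq:regime} and fix $s\ge2$.
\begin{enumerate}
\item If $\omega>2\pi/s$, then $\sup_{p\in\mathcal P_k(s,\eta)}\E\{\widehat w_n(m)-w(m)\}^2\to0$ for every sequence $\eta\to0$.
\item If $\omega<2\pi/s$, then there is a sequence $\eta\to0$ for which no estimator of $w(m)$ is uniformly consistent over $\mathcal P_k(s,\eta)$.
\end{enumerate}
\end{corollary}

Separation thus lowers the threshold from $\Lambda_k(\lambda_m)$ to $\Lambda_k(\lambda_m\sin^2(\pi/s))$. The least squares estimator reaches the lower threshold without knowing $s$.

\section{Proofs}
\label{sec:proofs}
Our lower bounds use Le Cam's two-point inequality: for every estimator $T$,
\begin{align}
\label{eq:lecam}
\E_w|T-\langle g,w\rangle|+\E_{w'}|T-\langle g,w'\rangle|\ge|\langle g,w-w'\rangle|\,\{1-\TV_n(w,w')\}.
\end{align}
The weights constructed below have infinite support. Moving all the weight beyond a large index $M$ to $M$ leaves the earlier weights unchanged and alters $\TV_n$ arbitrarily little. Every lower bound therefore also holds over the finitely supported members of $\mathcal P_k$.

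\subsection*{Lemmas}
Lemmas \ref{lem:freeze} and \ref{lem:patterns} rely on Theorem \ref{thm:svd}, whose proof uses no lemma. The first lemma damps a perturbation by a geometric factor. A related dilation of generating functions is used by \cite{PSW17}.

\begin{lemma}
\label{lem:damp}
Let $R>1$, $z\in[0,1-1/R]$ and $\kappa_i=\min\{1,kR/(i+k)\}$. There is a linear map $K_z:\ell_2\to\ell_1$ such that $(C_kK_zx)(j)=z^j(C_kx)(j)$ for all $j$, and
$$\|K_zx\|_1\le\sum_i\kappa_i|x(i)|\le\sqrt{2kR}\,\|x\|_2,\qquad\|K_ze_i-e_i\|_1\le2i(1-z).$$
\end{lemma}
\begin{proof}
The $k$-th difference of $j\mapsto z^jQ_i(j)$ is $z^j\{(1-z)+z\nabla\}^kQ_i(j)$. It is non-negative because $\nabla^rQ_i\ge0$ for $0\le r\le k$. Hence $z^jQ_i(j)=(C_ky_i)(j)$ for some $y_i\ge0$ supported on $\{0,\dots,i\}$. Evaluating at $j=i$ gives $y_i(i)=z^i$. Summing over $j$ gives
$$\|y_i\|_1=\sum_jz^jQ_i(j)\le\min\{1,RQ_i(0)\}=\kappa_i .$$
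Define $K_zx=\sum_ix(i)y_i$. The first bound follows from $\sum_i\kappa_i^2\le\int_0^\infty\min(1,kR/t)^2dt=2kR$. The second follows from $\|y_i-e_i\|_1\le2(1-z^i)$.
\end{proof}

\begin{lemma}
\label{lem:two}
Let $R\ge2(m+1)$, $z\in[0,1-1/R]$, $x\in\ell_2$ and $y=K_zx$. Let $\mu\ge0$ be a sequence and $t>0$ a number such that $\|\mu+y_+\|_1$ and $\|\mu+y_-\|_1$ are at most $1-t$. Then there are probability vectors $w\ge\mu+y_+$ and $w'\ge\mu+y_-$, with equality on $\{0,\dots,m\}$, such that
$$\TV_n(w,w')\le\sqrt{nR/(2t)}\;\|C_kx\|_2 .$$
\end{lemma}
\begin{proof}
Put $\zeta=1-1/R$. Let $Y_0,\dots,Y_k$ be independent with p.m.f.\ $(1-\zeta)\zeta^j$, and let $\beta$ be the law of their sum conditioned to exceed $m$. By Example \ref{ex:plots}, the p.m.f.\ $\gamma=C_k\beta$ is the law of $Y_0$ under the same conditioning. Therefore
$$\gamma(j)\ge P(Y_0=j,\ Y_1>m)=R^{-1}\zeta^{j+m+1}\ge\zeta^j/(2R).$$
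Complete $\mu+y_+$ and $\mu+y_-$ to probability vectors $w$ and $w'$ by adding multiples of $\beta$. Then $p=C_kw$ and $p'=C_kw'$ are both at least $t\gamma$. With $q=C_ky$ and $\bar q=\sum_jq(j)=\sum_iy(i)$, we have $p-p'=q-\bar q\gamma$. Since $q(j)=z^j(C_kx)(j)$ and $z^2\le\zeta$,
$$\sum_j\big(\sqrt{p(j)}-\sqrt{p'(j)}\big)^2\le\frac1{4t}\sum_j\frac{\{q(j)-\bar q\gamma(j)\}^2}{\gamma(j)}\le\frac1{4t}\sum_j\frac{q(j)^2}{\gamma(j)}\le\frac R{2t}\|C_kx\|_2^2 .$$
Finally, $\TV_n(w,w')^2$ is at most $n$ times the left-hand side.
\end{proof}

\begin{lemma}
\label{lem:Lambda}
Formula \eqref{eq:logN} holds for all $k,m\ge1$. Moreover, for fixed $0<c<c'$:
\begin{enumerate}
\item $\Lambda_k(c'\lambda_m)/\Lambda_k(c\lambda_m)\ge\{(1+c')/(1+c)\}^{\min(k,m)}$.
\item As $m\to\infty$, the ratio $\log\Lambda_k(c\lambda_m)/\log N_k(m)$ lies between $\min(1,c)-o(1)$ and $\max(1,c)+o(1)$.
\item As $k,m\to\infty$, $\log(k+m)=o(\log N_k(m))$.
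\end{enumerate}
\end{lemma}
\begin{proof}
As $\lambda_m\ge k$, replacing $r(r-1)$ by $r^2$ changes $\log N_k(m)$ by at most $\sum_{r\le k}1/r$. By monotonicity, the resulting sum $\sum_{r\le k}\log(1+\lambda_m/r^2)$ is within $O(\log\lambda_m)$ of
$$\int_0^k\log(1+\lambda_m/t^2)\,dt=k\log(1+\lambda_m/k^2)+2\sqrt{\lambda_m}\arctan(k/\sqrt{\lambda_m}).$$
This gives \eqref{eq:logN}, since $\lambda_m+k^2=(2m+k)^2$.

In point 1, every factor of the ratio is at least $1$. The factors with $r\le m$ are at least $(1+c')/(1+c)$, because then $r(r-1)\le\lambda_m$.

For point 2, the $r$-th factor of $\Lambda_k(\lambda)$ is $1+(\lambda-r)/r^2$, and $(c\lambda_m-r)/(\lambda_m-r)=c+O(1/m)$ uniformly in $r\le k$. It remains to note that $\log(1+at)/\log(1+t)$ lies between $1$ and $a$ for all $a,t>0$.

For point 3, all factors of $N_k(m)$ are at least $1$, and for any fixed $r_0$ each of the first $r_0$ factors is at least $(k+m)/r_0^2$.
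\end{proof}

Let $L$ be the operator on $\ell_2(\Z)$ given by $Lx(j)=2x(j)-x(j-1)-x(j+1)$. It multiplies $\mathcal Fx(\xi)$ by $4\sin^2(\xi/2)$. For smooth $\varphi$, the operator $\varphi(L)$ is therefore a convolution with a summable sequence. The next lemma shows that $H_k/a_m$ behaves like $L$ near $m$. Its second part uses a commutator estimate in the spirit of \cite{CT73}.

\begin{lemma}
\label{lem:freeze}
Let $\varphi$ be a smooth function on $[0,\infty)$ with compact support, and let $m\to\infty$, with $k\ge1$ arbitrary. For $x\in\ell_2(\Z)$, put
$$h_m=\varphi(H_k/a_m)\,x^{(m)}-(\varphi(L)x)^{(m)} .$$
Then $\|h_m\|_2\to0$. If $x$ is finitely supported, then also $\sum_i\kappa_i|h_m(i)|\to0$, where $\kappa_i=\min\{1,km^2/(i+k)\}$.
\end{lemma}
\begin{proof}
Put $A=H_k/a_m$ and $G=(1+A)^{-1}$. Write $\varphi(t)=f(1/(1+t))$ with $f\in C_c^\infty(\mathbb R)$, so that $\varphi(A)=f(G)$.

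For the first claim, move the origin to $m$ and extend $A$ by zero to $\ell_2(\Z)$. For fixed $j$ we have $a_{m+j}/a_m\to1$ uniformly in $k$, so $Ay\to Ly$ for finitely supported $y$. Hence
$$\{G-(1+L)^{-1}\}(1+L)y=G(L-A)y\to0 .$$
The vectors $(1+L)y$ are dense, so the self-adjoint contractions $G$ converge strongly to $(1+L)^{-1}$. Approximating $f$ by polynomials gives $\varphi(A)x\to\varphi(L)x$.

For the second claim we return to $\ell_2(\N)$. Let $\psi$ denote multiplication by
$$\psi(i)=\sqrt m\,\min\big\{|\sqrt i-\sqrt m|,\ \sqrt{m+k}\big\}.$$
The increment $\nabla\psi(i)$ vanishes for $i>4(m+k)$, and its square is always at most $m/(i+1)$. Thus
\begin{align}
\label{eq:lip}
(a_i/a_m)\{\nabla\psi(i)\}^2\le5\quad\text{for all }i .
\end{align}
As $\psi$ is eventually constant, it preserves the domain of $A$, and $B=A\psi-\psi A$ is a finite matrix. For finitely supported $y$ and $y'$,
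$$\langle y,By'\rangle=\sum_i\frac{a_i}{a_m}\nabla\psi(i)\big\{y'(i+1)\nabla y(i)-y(i+1)\nabla y'(i)\big\}.$$
Also $\langle y,Ay\rangle=\sum_i(a_i/a_m)\{\nabla y(i)\}^2$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality,
$$|\langle y,By'\rangle|\le\sqrt5\,\|(1+A)^{1/2}y\|_2\,\|(1+A)^{1/2}y'\|_2 .$$
The vectors $(1+A)^{1/2}y$ are dense, because polynomials are dense in $L_2((1+\lambda)\rho_k)$; see the proof of Theorem \ref{thm:svd}. Hence $\|G^{1/2}BG^{1/2}\|\le\sqrt5$. The commutator $[\psi,B]$ has two non-zero diagonals, whose entries are bounded by \eqref{eq:lip}, so its norm is at most $10$. It follows that
$$[\psi,G]=GBG\qquad\text{and}\qquad[\psi,[\psi,G]]=2GBGBG+G[\psi,B]G$$
have norms bounded by absolute constants.

By Duhamel's formula, $\|[\psi,e^{\ii tG}]\|=O(|t|)$ and $\|[\psi,[\psi,e^{\ii tG}]]\|=O(|t|+t^2)$. Fourier inversion of $f$ then bounds $[\psi,f(G)]$ and $[\psi,[\psi,f(G)]]$ uniformly in $k$ and $m$. Now
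$$\psi^2f(G)=f(G)\psi^2+2[\psi,f(G)]\psi+[\psi,[\psi,f(G)]],$$
and $\psi(m+j)\le|j|$. For finitely supported $x$ we conclude that $\|\psi^2\varphi(A)x^{(m)}\|_2=O(1)$.

For $i\ne m$ we have $\sqrt i+\sqrt m\le3\sqrt{m|i-m|}$, and hence $\psi(i)^{-4}\le81(i-m)^{-2}+\{m(m+k)\}^{-2}$. Since $\sum_i\kappa_i^2\le2km^2$, for every integer $M\ge1$,
$$\sum_{|i-m|>M}\kappa_i^2\,\psi(i)^{-4}\le\frac{162}M+\frac2m .$$
By the Cauchy--Schwarz inequality,
$$\sum_i\kappa_i|h_m(i)|\le\sqrt{2M+1}\,\|h_m\|_2+O\big(M^{-1/2}+m^{-1/2}\big)+\sum_{|j|>M}|\varphi(L)x(j)| .$$
Let $m\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:patterns}
Let $0<\omega'<\omega_1<\pi$, and let $u,v$ be probability vectors on $\Z$ with $\mathcal Fu=\mathcal Fv$ on $[-\omega_1,\omega_1]$. Suppose that $m\to\infty$ and $nm^3/\Lambda_k(\lambda_m\sin^2(\omega'/2))\to0$. Then there are probability vectors $w,w'$ with
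$$\|w-u^{(m)}\|_1+\|w'-v^{(m)}\|_1\to0,\qquad\TV_n(w,w')\to0 .$$
If $v(0)=0<u(0)$, then $w'(m)=0$ eventually.
\end{lemma}
\begin{proof}
Choose a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,4\sin^2(\omega'/2)]$ and to $0$ on $[4\sin^2(\omega_1/2),\infty)$. Then $\varphi(L)(u-v)=0$. Let $x_M$ be the restriction of $u-v$ to $\{-M,\dots,M\}$. Both $\|x_M-(u-v)\|_1$ and $\|\varphi(L)x_M\|_1$ tend to $0$ as $M\to\infty$. Put
$$x=x_M^{(m)}-\varphi(H_k/a_m)\,x_M^{(m)} .$$
Then $\|x\|_2^2\le2$, and $U_kx$ vanishes for $\lambda\le4a_m\sin^2(\omega'/2)$. As $4a_m\ge\lambda_m$, identity \eqref{eq:svd} gives
\begin{align}
\label{eq:small}
\|C_kx\|_2^2\le2/\Lambda_k(\lambda_m\sin^2(\omega'/2)).
\end{align}
Take $R=m^2$ and $z=1-1/R$, and let $h_m$ be as in Lemma \ref{lem:freeze} for the sequence $x_M$. By Lemma \ref{lem:damp},
$$\delta:=\|K_zx-(u-v)^{(m)}\|_1\le\frac{4(m+M)}{m^2}+\|x_M-(u-v)\|_1+\sum_i\kappa_i|h_m(i)|+\|\varphi(L)x_M\|_1 .$$
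By Lemma \ref{lem:freeze}, $\delta\to0$ if $M$ tends to infinity slowly enough.

Put $\theta=(1-1/m)/(1+\delta)$, $y=K_z(\theta x)$ and $\mu=\theta\min(u,v)^{(m)}$. The sequences $\mu+y_+$ and $\mu+y_-$ are within $\theta\delta$ of $\theta u^{(m)}$ and $\theta v^{(m)}$ in $\ell_1$. Their masses are thus at most $1-1/m$ and tend to $1$. Lemma \ref{lem:two} with $t=1/m$, together with \eqref{eq:small}, gives the required $w$ and $w'$. If $v(0)=0<u(0)$, then $\mu(m)=0$ and eventually $y(m)>0$, so that $w'(m)=0$.
\end{proof}

\begin{lemma}
\label{lem:combs}
Let $s\ge2$ and $0<\omega_1<2\pi/s$. There are probability vectors $u$ on $s\Z$ and $v$ on $1+s\Z$ such that $u(0)>0$ and $\mathcal Fu=\mathcal Fv$ on $[-\omega_1,\omega_1]$.
\end{lemma}
\begin{proof}
Put $\varepsilon=2\pi/s-\omega_1$ and let $F_\varepsilon(j)=\{\sin(\varepsilon j/2)/(\varepsilon j/2)\}^2$, with $F_\varepsilon(0)=1$. Then $\mathcal FF_\varepsilon(\xi)=(2\pi/\varepsilon)(1-|\xi|/\varepsilon)_+$. The sequence $\mathbf 1_{s\Z}-\mathbf 1_{1+s\Z}$ is a combination of characters with frequencies $2\pi r/s$, $1\le r<s$. Hence $F_\varepsilon\mathbf 1_{s\Z}$ and $F_\varepsilon\mathbf 1_{1+s\Z}$ have the same Fourier transform on $[-\omega_1,\omega_1]$. In particular they have the same mass, and it remains to normalise them.
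\end{proof}

\subsection*{Proof of Theorem \ref{thm:svd}}
\begin{proof}
For $a,b,c>0$, let $\widetilde S_m={}_3F_2(-m,a+\ii\tau,a-\ii\tau;a+b,a+c;1)$ and $S_m=(a+b)_m(a+c)_m\widetilde S_m$, where $(\cdot)_m$ is the rising factorial. By \citet[Section 9.3]{KLS10}, the $S_m$ are orthogonal on $\tau\in(0,\infty)$ for the weight
$$W(\tau)=\frac1{2\pi}\Big|\frac{\Gamma(a+\ii\tau)\Gamma(b+\ii\tau)\Gamma(c+\ii\tau)}{\Gamma(2\ii\tau)}\Big|^2 ,$$
with squared norms $m!\,\Gamma(m+a+b)\Gamma(m+a+c)\Gamma(m+b+c)$. They also satisfy
$$(a^2+\tau^2)\widetilde S_m=(m+a+b)(m+a+c)(\widetilde S_m-\widetilde S_{m+1})+m(m+b+c-1)(\widetilde S_m-\widetilde S_{m-1}).$$

Take $a=b=1/2$, $c=k+1/2$ and $\lambda=1/4+\tau^2$. Since $|(1/2+\ii\tau)_r|^2=(r!)^2\Lambda_r(\lambda)$, we have $\widetilde S_m=P_m^k$, and the recurrence becomes $U_kH_ke_m=\lambda U_ke_m$. The identities $|\Gamma(1/2+\ii\tau)|^2=\pi/\cosh(\pi\tau)$ and $|\Gamma(2\ii\tau)|^2=\pi/\{2\tau\sinh(2\pi\tau)\}$ show that $W(\tau)\,d\tau=(k!)^2d\rho_k$. As $S_m=m!(m+k)!P_m^k/k!$ has squared norm $\{m!(m+k)!\}^2$, the $P_m^k$ are orthonormal in $L_2(\rho_k)$.

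In the variable $\tau$, the even extensions of $\rho_k$ and $(1+\lambda)\rho_k$ have an exponential moment. Polynomials in $\tau$ are therefore dense in the corresponding $L_2$ spaces. Taking even parts, polynomials in $\lambda$ are dense in $L_2(\rho_k)$ and in $L_2((1+\lambda)\rho_k)$. In particular, $U_k$ is unitary.

By Vandermonde's identity,
$$\sum_jQ_m(j)\binom jr=\binom{m+k}{r+k}\binom{m+k}k^{-1}=\binom mr\binom{r+k}k^{-1}.$$
Hence $\sum_jQ_m(j)P_j^0=P_m^k$, that is, $U_0C_kx=U_kx$ for finitely supported $x$. As $U_0$ is unitary and $d\rho_0=d\rho_k/\Lambda_k$, this gives \eqref{eq:svd} for such $x$. Finally, $\Lambda_k\ge\Lambda_k(1/4)>0$ on the support of $\rho_k$, so $C_k$ is bounded and both identities extend to $\ell_2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:risk} and Corollary \ref{cor:select}}
\begin{proof}
By the Cauchy--Schwarz inequality in $L_2(\rho_k)$ and \eqref{eq:svd}, for all $g,x\in\ell_2$,
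$$\langle g,x\rangle^2\le\sigma_n(g)^2\int(U_kx)^2\Big(1+\frac n{\Lambda_k}\Big)d\rho_k=\sigma_n(g)^2\big(\|x\|_2^2+n\|C_kx\|_2^2\big).$$
Take $x=\widehat w_n-w$. Both vectors lie in $\mathcal W$, so $\|x\|_2^2\le2$. Projection onto a closed convex set is a contraction, so $\|C_kx\|_2\le\|\widehat p_n-p\|_2$. Thus
\begin{align}
\label{eq:basic}
\langle g,\widehat w_n-w\rangle^2\le\sigma_n(g)^2\big(2+n\|\widehat p_n-p\|_2^2\big)\quad\text{for all }g\in\ell_2 .
\end{align}
We have $n\E\|\widehat p_n-p\|_2^2\le1$. Changing one observation changes $\|\widehat p_n-p\|_2$ by at most $\sqrt2/n$, so McDiarmid's inequality gives $P(\sqrt n\|\widehat p_n-p\|_2>1+t)\le e^{-t^2}$. This proves point 1 of the theorem. The upper bound in point 2 and point 1 of the corollary follow.

For the lower bound, assume $g\ne0$, and put $\sigma=\sigma_n(g)$ and $d=k+m$. Define $x\in\ell_2$ by
$$U_kx=\frac1\sigma\,\frac{\Lambda_k}{n+\Lambda_k}\,U_kg .$$
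Then $\langle g,x\rangle=\sigma$ and $\|x\|_2^2+n\|C_kx\|_2^2=1$. With $q=C_kx$, consider
$$F(z)=\sum_{i=0}^mg(i)\binom{i+k}k\sum_{r=0}^k(-1)^r\binom krz^{i+r}q(i+r).$$
This is a polynomial of degree at most $d$. By \eqref{eq:inverse}, $F(1)=\sigma$ and $F(z)=\langle g,K_zx\rangle$ for $z\in[0,1)$.

Let $z_0$ maximise $|F|$ on $[0,1]$. Markov's inequality for polynomials gives $|F'|\le2d^2|F(z_0)|$ on $[0,1]$. With $R=4d^2$ and $z=\min(z_0,1-1/R)$, we therefore have
$$|\langle g,K_zx\rangle|\ge|F(z_0)|/2\ge\sigma/2 .$$
Put $\varepsilon=1/(6\sqrt k\,d)$. By Lemma \ref{lem:damp}, $\|K_z(\varepsilon x)\|_1\le\varepsilon\sqrt{8k}\,d\le1/2$. Apply Lemma \ref{lem:two} to $\varepsilon x$, with $\mu=0$ and $t=1/2$. It gives $w$ and $w'$ with
$$|\langle g,w-w'\rangle|\ge\frac{\sigma}{12\sqrt k\,d},\qquad\TV_n(w,w')\le2d\varepsilon\le\frac13 .$$
The lower bound now follows from \eqref{eq:lecam}. When $g=e_m$, one of $w(m)$ and $w'(m)$ is zero by construction, which proves point 2 of the corollary.
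\end{proof}

\subsection*{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
1. For every $\lambda'>0$, the definition of $\sigma_n$ gives
\begin{align}
\label{eq:split}
\sigma_n(g)^2\le\frac{\Lambda_k(\lambda')}n\|g\|_2^2+\int_{\lambda>\lambda'}(U_kg)^2d\rho_k .
\end{align}
If $x$ is supported on $\{0,\dots,i\}$, then $H_kx$ is supported on $\{0,\dots,i+1\}$ and $\|H_kx\|_2\le4a_i\|x\|_2$. Take $g=e_i$ with $i\le m$, $\lambda'=c\lambda_m$ and $r=\lceil\sqrt m\,\rceil$. The integral in \eqref{eq:split} is at most
$$\frac{\|H_k^re_i\|_2^2}{(c\lambda_m)^{2r}}\le\Big(\frac{4a_{m+r}}{c\lambda_m}\Big)^{2r}\le c^{-r}$$
for large $m$, since $4a_{m+r}/\lambda_m\le\{1+(r+1)/m\}^2\to1$. Hence $\max_{i\le m}\sigma_n(e_i)=O(m^{-3/2})$. By Theorem \ref{thm:risk}, the expected sum is $O(m^{-1/2})$ uniformly over $\mathcal P_k$.

\medskip
\noindent 2. Choose $\omega'<\omega_1<\pi$ with $\sin^2(\omega'/2)=c$. Apply Lemma \ref{lem:patterns} to the pair given by Lemma \ref{lem:combs} with $s=2$, and use \eqref{eq:lecam}.

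\medskip
The last assertion follows from points 2 and 3 of Lemma \ref{lem:Lambda}, with $c$ close enough to $1$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:emp}}
\begin{proof}
Let $b(m+r)=(-1)^r\binom{m+k}k\binom kr$ for $0\le r\le k$, and $b=0$ elsewhere. Then $\widetilde w_n(m)=\langle b,\widehat p_n\rangle$ and $\|b\|_2^2=V_k(m)$.

\medskip
\noindent 1. The estimator is unbiased, with variance $\{\sum_jb(j)^2p(j)-w(m)^2\}/n$. This gives the upper bound. For the lower bound, take $p(j)=(1-\zeta)\zeta^j$ with $\zeta=1-1/(k+m+1)$. This p.m.f.\ is at least $1/\{e(k+m+1)\}$ on the support of $b$.

\medskip
\noindent 2. Put $t=1/(1+2x)$. Stirling's formula and \eqref{eq:logN} give
\begin{align*}
\frac{\log V_k(m)}k&\to2(1+x)\log(1+x)-2x\log x+\log4=2-2\log t-\sum_{r\ge1}\frac{t^{2r}}{r(2r+1)},\\
\frac{\log N_k(m)}k&\to-2\log t+\frac{2\sqrt{1-t^2}\arcsin t}t=2-2\log t-\sum_{r\ge1}\frac{(2r)!!}{(2r-1)!!}\,\frac{t^{2r}}{r(2r+1)} .
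\end{align*}
The difference is a series with positive terms, the first of which is $t^2/3$. For $x=0$ the two limits are $\log4$ and $0$.

\medskip
\noindent 3. By \eqref{eq:inverse}, $\langle b,C_ky\rangle=y(m)$ for every $y\in\ell_2$. By Theorem \ref{thm:svd}, the polynomial $U_0b-\Lambda_kP_m^k$ is then orthogonal to all polynomials in $L_2(\rho_0)$, and so it vanishes. Hence
$$\sigma_n(e_m)^2=\int\frac{(U_0b)^2}{n+\Lambda_k}\,d\rho_0 .$$
The law $\binom kr^2/\binom{2k}k$, $0\le r\le k$, has mean $k/2$ and variance at most $k/4$. With $S=2m+k+3$, this gives
$$\int\lambda\,(U_0b)^2d\rho_0=\langle b,H_0b\rangle\le4\sum_j(j+1)^2b(j)^2\le V_k(m)\{(S-1)^2+k\}\le V_k(m)(S^2-S).$$
By Markov's inequality, the measure $(U_0b)^2d\rho_0$ gives mass at least $V_k(m)/S$ to $\{\lambda\le S^2\}$. On that set $n+\Lambda_k\le2n$, which proves the bound on $\sigma_n(e_m)$. The final claim follows from point 1 and Theorem \ref{thm:risk}.
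\end{proof}

\subsection*{Proof of Theorem \ref{thm:limit}}
\begin{proof}
1. The seminorm $\sigma_n$ is bounded by the $\ell_2$-norm, and $\bigcup_{\omega'<\omega}\mathcal B_{\omega'}$ is dense in $\mathcal B_\omega$. We may therefore assume that $b\in\mathcal B_{\omega'}$, with $\omega'<\omega''<\omega$. Choose a smooth $\varphi$ equal to $1$ on $[0,4\sin^2(\omega'/2)]$ and to $0$ on $[4\sin^2(\omega''/2),\infty)$, so that $\varphi(L)b=b$.

Apply \eqref{eq:split} with $g=b^{(m)}$ and $\lambda'=4a_m\sin^2(\omega''/2)$. As $4a_m\sim\lambda_m$, the first term tends to $0$ by \eqref{eq:regime} and point 1 of Lemma \ref{lem:Lambda}. The second is at most $\|b^{(m)}-\varphi(H_k/a_m)b^{(m)}\|_2^2$, which tends to $0$ by Lemma \ref{lem:freeze}.

\medskip
\noindent 2. For $b\in\mathcal B_\omega$, estimate $\langle g^{(m)},w\rangle$ by $\langle b^{(m)},\widehat w_n\rangle$. The root mean squared error is at most $\|g-b\|_\infty+\sqrt3\,\sigma_n(b^{(m)})$. Hence $\limsup\mathcal R_n(g^{(m)})\le d_\omega(g)$.

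For the converse, the Hahn--Banach theorem in $c_0(\Z)$ gives
\begin{align}
\label{eq:dual}
d_\omega(g)=\sup\big\{\langle g,x\rangle:\ \|x\|_1=1,\ \mathcal Fx=0\text{ on }[-\omega,\omega]\big\}.
\end{align}
Closed arcs are sets of spectral synthesis \citep[Chapter 7]{Rud62}. This means that every $x$ in \eqref{eq:dual} is an $\ell_1$-limit of sequences whose Fourier transforms vanish on a neighbourhood of $[-\omega,\omega]$. After taking real parts and normalising, we may restrict the supremum to those $x$ with $\mathcal Fx=0$ on $[-\omega_1,\omega_1]$ for some $\omega_1\in(\omega,\pi)$.

Fix such an $x$. It sums to zero, so $u=2x_+$ and $v=2x_-$ are probability vectors. Take $\omega'\in(\omega,\omega_1)$. Since $\min(k,m)/\log m\to\infty$, point 1 of Lemma \ref{lem:Lambda} shows that the condition of Lemma \ref{lem:patterns} holds. The resulting pair satisfies $\langle g^{(m)},w-w'\rangle\to2\langle g,x\rangle$, and \eqref{eq:lecam} gives $\liminf\mathcal R_n(g^{(m)})\ge\langle g,x\rangle$.

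\medskip
It remains to bound $d_\omega(e_0)$. The sequence $b$ with $\mathcal Fb=\mathbf 1_{[-\omega,\omega]}$ satisfies $\|e_0-b\|_\infty\le(\pi-\omega)/\pi$. For the lower bound, take $x(j)=(-1)^j\varepsilon F_\varepsilon(j)/(2\pi)$ in \eqref{eq:dual}, where $\varepsilon=\pi-\omega$ and $F_\varepsilon$ is as in Lemma \ref{lem:combs}.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:sep}}
\begin{proof}
1. The error is at most $1$, and $P(n\|\widehat p_n-p\|_2^2>M)\le1/M$. It is therefore enough to fix $M$ and to show that $\widehat w_n(m)-w(m)\to0$ along any sequence of p.m.f.s in $\mathcal P_k(s,\eta)$ and of samples with $n\|\widehat p_n-p\|_2^2\le M$.

Every subsequence has a further subsequence along which $w(m+\cdot)$ and $\widehat w_n(m+\cdot)$, extended by zero, converge pointwise on $\Z$. Call the limits $u$ and $v$. They are non-negative, and the support $J$ of $u$ consists of points at least $s$ apart. The convergence is also weak in $\ell_2(\Z)$. By \eqref{eq:basic} and point 1 of Theorem \ref{thm:limit}, $\langle b,u\rangle=\langle b,v\rangle$ for all $b\in\mathcal B_\omega$.

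Fix $j_0\in\Z$. By the theorems of Ingham and Haraux \citep[Chapter 4]{KL05}, the functions $e^{\ii j\xi}$, $j\in J\cup\{j_0\}$, form a Riesz sequence in $L_2$ of any interval longer than $2\pi/s$. Hence there is $h\in L_2[-\omega/2,\omega/2]$ such that $F(j)=\int h(\xi)e^{\ii j\xi}d\xi$ equals $1$ at $j_0$ and vanishes on $J\setminus\{j_0\}$. The sequence $b=|F|^2$ belongs to $\mathcal B_\omega$, so
$$u(j_0)=\langle b,u\rangle=\langle b,v\rangle\ge v(j_0).$$
As $j_0$ is arbitrary, $v$ is supported on $J$, and the inequality is then an equality. In particular, $v(0)=u(0)$.

\medskip
\noindent 2. Take $\omega<\omega'<\omega_1<2\pi/s$ and the pair $u,v$ of Lemma \ref{lem:combs}. As in the proof of Theorem \ref{thm:limit}, Lemma \ref{lem:patterns} applies. Both resulting p.m.f.s lie in $\mathcal P_k(s,\eta)$ for some sequence $\eta\to0$. They satisfy $\TV_n(w,w')\to0$ and $w(m)-w'(m)\to u(0)>0$.
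\end{proof}

\section{Conclusions}
\label{sec:conc}
We have determined which weights of a p.m.f.\ that is $k$-monotone on $\N$ can be recovered from a sample, in the worst case, when both $k$ and the position $m$ are large. The answer is governed by the single product $\Lambda_k$. It locates the threshold for recovery, the band of frequencies that remain visible below the threshold, and a sample size beyond which the empirical differences are adequate. Unlike in the theory for fixed $k$, using the shape constraint can reduce the required sample size exponentially.

Three questions remain open. We do not know how much of the factor $\sqrt k(k+m)$ in Theorem \ref{thm:risk} is necessary. Our bounds concern the worst case, and a given p.m.f.\ with few knots or a short support may be much easier. Finally, we have no upper bounds when $k$-monotonicity is imposed only within the support.

\end{document}
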